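# Zhao's Fixed-Point Problem Is CLS-Complete: A Sharp Accuracy Threshold for Nearly Convex Products of Positive Definite Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao expressed the Legendre-Fenchel transform of a convex product of positive definite quadratic forms through a Brouwer fixed point, which exists whether or not the product is convex. We ask: *how far from convexity can the fixed point and the transform still be computed?* First, we construct convex products with polynomially many factors that are flat to any fixed order at a point. Small perturbations of their matrices produce every small Taylor polynomial of that order. Second, for rational data with the accuracy given in binary, and with the dimension and the number of factors unbounded, we prove that finding an approximate fixed point is CLS-complete. If the matrices are within relative distance δ of matrices with a convex product, then both problems can be solved in polynomial time to accuracy δ, up to a polynomial in the condition numbers. For every fixed η > 0, accuracy δ^{1+η} is CLS-hard for the fixed point and NP-hard for the transform, even when the condition numbers are at most log₂(1/δ).

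**Keywords** Legendre-Fenchel transform · Quadratic forms · Convexity · Brouwer fixed points · Computational complexity

## 1 Introduction

Let $A_1,\dots,A_m$ be positive definite $n\times n$ matrices, where $m,n\ge2$, and put

$$f(y)=\prod_{i=1}^m \tfrac12\,y^TA_iy,\qquad f^*(x)=\sup_{y\in R^n}\ x^Ty-f(y).$$

Hiriart-Urruty [9, Question 11] asked for the Legendre-Fenchel transform $f^*$ when $m=2$. Zhao found it for convex $f$, first for two factors [15] and then for any number [16]. To state his answer, fix $x\neq0$. For a positive vector $\alpha$ with $\alpha_1=1$, set

$$C(\alpha)=\sum_{i=1}^m\frac{A_i}{\alpha_i},\qquad F_i(\alpha)=\frac{x^TC(\alpha)^{-1}A_iC(\alpha)^{-1}x}{x^TC(\alpha)^{-1}A_1C(\alpha)^{-1}x}.$$

By Brouwer's theorem, the system

$$\alpha=F(\alpha)\tag{1}$$

always has a solution [16, Lemma 3.3]. If $f$ is convex, every solution gives [16, Theorem 3.6]

$$f^*(x)=(2m-1)\Big(\prod_i\alpha_i\Big)^{-\frac1{2m-1}}\Big(\frac{x^TC(\alpha)^{-1}x}{2m}\Big)^{\frac m{2m-1}}.\tag{2}$$

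Zhao stresses the special structure of (1) and proposes Newton, bisection and fixed-point methods for it. Neither this structure nor the existence of a solution depends on convexity. This raises two questions: *does the structure make (1) tractable, and how much of the convexity assumption can be given up?*

Lin and Sinnamon [11] improved the sufficient condition for convexity in [16], and Xia [13] removed the convexity assumption for $m=2$. Equivalent equations arise in the Behrens-Fisher problem, where Buot, Hoşten and Richards [1] counted their complex solutions. NP-hardness is known for linear multiplicative programming [12], for maximizing a product of quadratic forms on a sphere [14], and for conjugates of general nonconvex functions [6]. These hardness results concern global optima of other problems. To our knowledge, the complexity of (1) has not been determined, and no lower bound is known for products that are close to convex.

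Call $\alpha$ an *$\varepsilon$-solution* if $|F_i(\alpha)/\alpha_i-1|\le\varepsilon$ for all $i$. An *$\varepsilon$-approximation* of $f^*(x)$ is a number within $\varepsilon f^*(x)$ of it. Call $(A_i)$ *$\delta$-nearly convex* if there are positive definite matrices $B_i$ such that

$$B_i\preceq A_i\preceq(1+\delta)B_i\quad\text{for all }i,\qquad\text{and}\qquad \prod_i y^TB_iy\ \text{ is convex}.$$

Let $\kappa$ be the largest condition number of the scaled matrices $A_j^{-1/2}A_iA_j^{-1/2}$.

We show that finding an $\varepsilon$-solution, with $\varepsilon$ given in binary, is complete for the class CLS of Daskalakis and Papadimitriou [2]. This class captures the computation of stationary points by gradient descent on bounded domains [4]. We then locate the boundary of tractability. For $\delta$-nearly convex data, both (1) and $f^*(x)$ can be handled in polynomial time when $\varepsilon\ge(2\kappa)^{c_0}\delta$, where $c_0$ is an absolute constant. Both are hard at accuracy $\delta^{1+\eta}$ for every fixed $\eta>0$, even if $\kappa\le\log_2(1/\delta)$.

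The difficulty is to place a hard instance next to a globally convex product without creating any additional solution of (1). Section 2 constructs the convex products that allow this. Section 3 proves the complexity results, and Sect. 4 concludes.

## 2 How Flat Can a Convex Product Be?

Vectors carry the Euclidean norm and matrices the spectral norm. The norm of a polynomial is the sum of the absolute values of its coefficients.

Fix an odd integer $r\ge3$. Let $d\ge2$ and $n=d+1$, and write $y=(y_0,z)$ with $z\in R^d$. The letter $c$ denotes constants that depend only on $r$ and may change from line to line. We write $O_*(X)$ for a quantity of norm at most $d^cX$. Let $\mathcal P$ be the space of polynomials in $z$ of degree at most $r$ without constant term.

We start in one variable. The rational function in the next proof is a classical Padé approximant of the sign function; see [10].

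**Lemma 2.1** *Let $\beta_k=\tan^2\frac{(2k-1)\pi}{2r}$ for $1\le k\le(r-1)/2$, and let*

$$G(\tau)=\frac{\tau^2}2+\sum_k(1+\beta_k)\log(\tau^2+\beta_k).$$

*Then $G(1+t)=G(1)+rt+O(t^{r+1})$ as $t\to0$. Moreover, for some $c_r>0$ and all real $\tau$,*

$$G''(\tau)\ge c_r\min\{1,|\tau-1|,|\tau+1|\}^{r-1}.$$

*Proof* Consider

$$T(\tau)=\frac{(1+\tau)^r-(1-\tau)^r}{(1+\tau)^r+(1-\tau)^r},\qquad T'(\tau)=\frac{4r(1-\tau^2)^{r-1}}{\big((1+\tau)^r+(1-\tau)^r\big)^2}.$$

The function $T$ is odd, behaves like $\tau/r$ at infinity, and has the simple poles $\pm i\sqrt{\beta_k}$. The identity $(1-\tau^2)T'=r(1-T^2)$ shows that the residues are $(1+\beta_k)/r$. Hence $G'=rT$. Now $T(1)=1$, and $rT'$ tends to $1$ at infinity and is positive except for zeros of order $r-1$ at $\pm1$. Both assertions follow. □

Let $\mathcal L$ be the set of nonzero linear forms $\ell(z)$ with integer coefficients and $\|\ell\|\le r$. It is closed under negation and has $O_*(1)$ elements. Put $Q(z)=\frac12\sum_{\ell\in\mathcal L}\ell(z)^2$, so that $\|z\|^2\le Q(z)\le d^c\|z\|^2$.

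**Lemma 2.2** *For all $y_0\in R$ and $z,w\in R^d$,*

$$\sum_{\ell\in\mathcal L}G''(y_0+\ell(z))\,\ell(w)^2\ge d^{-c}\min\{1,\|z\|\}^{r-1}\|w\|^2 .$$

*Proof* Assume $z,w\ne0$. Choose $i$ maximizing $|z_i|$ and $j$ maximizing $|w_j|$. For a suitable common sign, the three forms $\pm z_j+tz_i$, $t=0,1,2$, all satisfy $|\ell(w)|\ge|w_j|$, and they belong to $\mathcal L$. The three numbers $y_0+\ell(z)$ are spaced $|z_i|$ apart. One of them is therefore at distance at least $|z_i|/2$ from both $1$ and $-1$. Apply Lemma 2.1 to that term and discard the others, which are nonnegative. □

We now define the product. Let $L$ be a positive integer, and let $\sigma=(a_{\ell k},b_{\ell k})$ be a vector of parameters with $\|\sigma\|\le\beta_1/2$. The quadratic forms

$$p(y)=y_0^2+\frac{Q(z)}L,\qquad p_{\ell k}(y)=\big((1+a_{\ell k})y_0+\ell(z)\big)^2+(\beta_k+b_{\ell k})\,p(y)\tag{3}$$

are positive definite. Take $L^2$ copies of $p$ and $m_k=\lceil L(1+\beta_k)\rceil$ copies of each $p_{\ell k}$. The logarithm of their product is $L\psi_\sigma$, where

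$$\psi_\sigma(y)=L\log p(y)+\sum_{\ell,k}\frac{m_k}L\log p_{\ell k}(y).$$

As $L\to\infty$, the function $\psi_\sigma(1,z)$ tends to

$$\psi^\infty_\sigma(z)=Q(z)+\sum_{\ell,k}(1+\beta_k)\log\big((1+a_{\ell k}+\ell(z))^2+\beta_k+b_{\ell k}\big).$$

More precisely, for $\|z\|\le1$, every partial derivative $\partial$ in $(z,\sigma)$ of order at most $r+2$ satisfies

$$\partial\psi^\infty_\sigma(z)=O_*(1),\qquad \partial\big(\psi_\sigma(1,z)-\psi_\sigma^\infty(z)\big)=O_*(1/L).\tag{4}$$

Indeed, $p_{\ell k}(1,z)$ is a polynomial in $(z,\sigma,1/L)$ of bounded degree and norm $O_*(1)$, and it is at least $\beta_1/2$. For the first term of $\psi_\sigma$, use $L\log(1+Q/L)=\int_0^1Q/(1+tQ/L)\,dt$.

Since $\sum_\ell\ell=0$, Lemma 2.1 gives

$$\psi_0^\infty(z)=\text{const}+\sum_\ell G(1+\ell(z))=\psi_0^\infty(0)+O(\|z\|^{r+1}).\tag{5}$$

For finite $L$ this flatness is only approximate. The next lemma restores it exactly. Let $J(\sigma)\in\mathcal P$ be the Taylor polynomial of degree $r$ of $\psi_\sigma(1,\cdot)$ at $0$, with its constant term removed.

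**Lemma 2.3** *Suppose that $L$ is at least a sufficiently large power of $d$, with exponent depending only on $r$. For each $h\in\mathcal P$ with $\|h\|\le1$ there is $\sigma(h)$ such that*

$$L\,J(\sigma(h))=h,\qquad \sigma(h)=O_*(1/L),\qquad \sigma(h)-\sigma(0)=O_*(\|h\|/L).$$

*For rational $h$, it can be computed to $b$ bits in time polynomial in $b$, $d$, $\log L$ and the size of $h$.*

*Proof* Define $J^\infty$ from $\psi^\infty_\sigma$ in the same way. We first find a right inverse of $DJ^\infty(0)$.

Fix $\ell$, write $t=\ell(z)$, and vary only the parameters belonging to $\ell$ and $-\ell$. The first variations of $\psi^\infty_\sigma$ are all sums of fractions with numerators of degree at most one and denominators $(1\pm t)^2+\beta_k$. These $r-1$ denominators are pairwise coprime. If $\Pi$ is their product, we therefore obtain every $\pi(t)/\Pi(t)$ with $\deg\pi\le2r-3$.

For $1\le j\le r$, take $\pi$ to be $t^j\Pi(t)$ truncated at degree $r\le 2r-3$. This shows that $\ell^j$ is the image under $DJ^\infty(0)$ of a vector bounded in terms of $r$. The polarization identity

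$$z_{i_1}\cdots z_{i_j}=\frac1{2^jj!}\sum_{s\in\{\pm1\}^j}s_1\cdots s_j\,(s_1z_{i_1}+\dots+s_jz_{i_j})^j$$

now gives an explicit right inverse $S=O_*(1)$.

Consider the map $g\mapsto g-J(Sg)+h/L$ on the ball $\|g\|\le L^{-1/2}$ of $\mathcal P$. By (4), its derivative is $O_*(L^{-1/2})$. By (4) and (5), its value at $0$ is $O_*(1/L)$. For $L$ as stated, it is thus a contraction of the ball with ratio at most $1/2$. Its fixed point satisfies $g(h)=O_*(1/L)$ and $\|g(h)-g(0)\|\le2\|h\|/L$. Put $\sigma(h)=Sg(h)$.

The coefficients of $J$ are explicit sums of rational functions of $\sigma$ and of the fixed algebraic numbers $\beta_k$. Iterating the contraction with rounding proves the last assertion. □

We can now state the main result of this section.

**Theorem 2.4** *For each odd $r\ge3$ there is a constant $c$ with the following property. For every $d\ge2$ there are positive integers $m,\Lambda\le d^c$ and symmetric matrices $A_1(h),\dots,A_m(h)$ of order $d+1$, defined for $h\in\mathcal P$ with $\|h\|\le d^{-c}$, such that:*

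(i) *$\Lambda^{-1}I\preceq A_i(h)\preceq\Lambda I$ and $\|A_i(h)-A_i(0)\|\le d^c\|h\|$.*

(ii) *The product $\prod_iy^TA_i(0)y$ is convex on $R^{d+1}$.*

(iii) *The function $\varphi_h(z)=\sum_i\log y^TA_i(h)y$, where $y=(1,z)$, can be written as $\varphi_h(0)+h(z)+E_h(z)$ with*

$$z^T\nabla E_h(z)\ge0,\qquad\|\nabla E_h(z)\|\le d^c\|z\|^r\qquad\text{for }\|z\|\le2\Lambda .$$

(iv) *For rational $h$, the matrices can be computed to $b$ bits in time polynomial in $b$, $d$ and the size of $h$.*

*Proof* Let $L$ be a large fixed power of $d$. Take the matrices of the forms (3) at $\sigma(h)$, with the multiplicities given above. Then (i) and (iv) follow from Lemma 2.3.

To prove (ii), let $\psi=\psi_{\sigma(0)}$ and $N=\exp(L\psi/(2m))$. The product is $N^{2m}$, so it suffices to show that $\nabla^2N(y)\succeq0$ for $y\neq0$. Since $N$ is homogeneous of degree one, $\nabla^2N(y)y=0$. It is therefore enough to show that $\nabla^2\psi(y)$ is nonnegative on one linear hyperplane not containing $y$. We distinguish two cases.

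*Case 1: $\|z\|\le|y_0|$.* Normalize $y_0=1$ and use the directions $(0,w)$. The derivatives of $\psi(1,z)-\psi_0^\infty(z)$ of orders $1,\dots,r$ vanish at $0$. By (4) and Lemma 2.3, those of order $r+1$ are $O_*(1/L)$ on the unit ball. The Hessian of this difference is thus $O_*(\|z\|^{r-1}/L)$. For large $L$, (5) and Lemma 2.2 give

$$\nabla_z^2\psi(1,z)\succeq d^{-c}\|z\|^{r-1}I\qquad(\|z\|\le1).\tag{6}$$

*Case 2: $\|z\|>|y_0|$.* Normalize $p(y)=1$. Then $|y_0|\le1$, and $\|z\|\ge1/2$ for large $L$. Let $v=(v_0,w)$ be orthogonal to $y$ with respect to $p$, and scale it so that $p(v)=1/L$. Then

$$p(y+tv)=1+t^2/L,\qquad|v_0|\le L^{-1/2},\qquad Q(w)\le1 .$$

The term $L\log p$ contributes $2$ to $v^T\nabla^2\psi(y)v$. Also,

$$p_{\ell k}(y+tv)=(\tau+t\tau')^2+b(1+t^2/L),$$

where

$$\tau=y_0+\ell(z)+O_*(1/L),\qquad \tau'=\ell(w)+O_*(L^{-1/2}),\qquad b=\beta_k+O_*(1/L).$$

The second derivative of $\log p_{\ell k}(y+tv)$ at $t=0$ is at least $\tau'^2D(\tau,b)$, where $D(\tau,b)=\partial_\tau^2\log(\tau^2+b)$. The function $D$ is bounded and Lipschitz on $R\times[\beta_1/2,\infty)$, and $\sum_k(1+\beta_k)D(\tau,\beta_k)=G''(\tau)-1$. Consequently,

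$$v^T\nabla^2\psi(y)v\ \ge\ 2(1-Q(w))+\sum_\ell G''(y_0+\ell(z))\,\ell(w)^2-O_*(L^{-1/2}).$$

By Lemma 2.2 the sum is at least $d^{-c}Q(w)$. The first two terms together are therefore at least $d^{-c}$, and the right side is positive for large $L$. This proves (ii).

It remains to prove (iii). From now on $L$ is fixed, so $L$, $m$ and $\Lambda$ are $O_*(1)$. We claim that for every unit vector $\omega$,

$$\omega^T\nabla\varphi_0(t\omega)\ge d^{-c}t^r\qquad(0\le t\le2\Lambda).\tag{7}$$

For $t\le1$ this follows from (6) and $\nabla\varphi_0(0)=0$. For $t\ge1$, convexity of $N$ shows that $N(1,t\omega)\,\omega^T\nabla\varphi_0(t\omega)$ is nondecreasing in $t$, while $N(1,t\omega)\le\Lambda t\,N(1,\omega)$ by (i). This gives (7).

The derivatives of $E_h$ and of $E_0$ of orders $1,\dots,r$ vanish at $0$. Those of order $r+1$ coincide with the derivatives of $\varphi_h$ and $\varphi_0$. By (i) and Taylor's theorem, for $\|z\|\le2\Lambda$,

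$$\nabla E_h(z)=O_*(\|z\|^r),\qquad\nabla E_h(z)-\nabla\varphi_0(z)=O_*(\|h\|\,\|z\|^r).$$

Together with (7), this proves (iii) once $\|h\|\le d^{-c}$ with $c$ large enough. □

## 3 Complexity of the Fixed Point and of the Transform

All inputs in this section, including $\varepsilon\in(0,1)$, are rational and written in binary. We use the equality $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ of Fearnley, Goldberg, Hollender and Savani [4].

Let $\mu$ be the minimum of $f$ on the hyperplane $x^Ty=1$. Maximizing $t-\mu t^{2m}$ over $t$ gives, without any convexity assumption,

$$f^*(x)=\Big(1-\frac1{2m}\Big)(2m\mu)^{-\frac1{2m-1}}.\tag{8}$$

We begin with the upper bounds. By the Rayleigh-Ritz theorem, $F$ takes its values in the box $\mathcal B$ whose $i$th side joins the extreme eigenvalues of $A_1^{-1/2}A_iA_1^{-1/2}$. The standard majorization argument shows that applying $F$ does not decrease the right side of (2).

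**Lemma 3.1** *Finding an $\varepsilon$-solution belongs to CLS. Moreover, the iteration $\alpha\leftarrow F(\alpha)$, started in $\mathcal B$, reaches an $\varepsilon$-solution within $18\,m\,\varepsilon^{-2}\log\kappa$ steps.*

*Proof* Put $\Phi(\alpha)=(x^TC(\alpha)^{-1}x)^m/\prod_i\alpha_i$ and $t_i=F_i(\alpha)/\alpha_i$, so that $t_1=1$. The minimum of $y^TC(\alpha)y$ on $x^Ty=1$ is $1/(x^TC(\alpha)^{-1}x)$. It is attained at a multiple $y$ of $C(\alpha)^{-1}x$, for which

$$y^TC(\alpha)y=(y^TA_1y)\sum_it_i,\qquad y^TC(F(\alpha))y=m\,y^TA_1y .$$

Hence, for every $j$,

$$\frac{\Phi(F(\alpha))}{\Phi(\alpha)}\ge\frac{(\sum_it_i/m)^m}{\prod_it_i}\ge\frac{(1+t_j)^2}{4t_j}.$$

For the last step, replace $t_1$ and $t_j$ by their mean and apply the arithmetic-geometric mean inequality. If $\alpha$ is not an $\varepsilon$-solution, the ratio is thus at least $1+\varepsilon^2/8$. Since $\Phi$ varies on $\mathcal B$ by a factor of at most $\kappa^{2m}$, the iteration bound follows.

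Enclose $\mathcal B$ in a positive rational box of polynomial bit size. On this box $F$ and $\Phi$ are computable in polynomial time, and $F$ and $\log\Phi$ have Lipschitz constants of polynomial bit size. Finding approximate fixed points of such self-maps of a box is in PPAD [3, Sect. 2].

For membership in PLS, take a grid in the box, with potential $\Phi$, and let the neighbor of $\alpha$ be $F(\alpha)$ rounded to the grid. A mesh of polynomial bit size ensures that this step increases $\Phi$ unless $\alpha$ is an $\varepsilon$-solution. □

**Proposition 3.2** *There are an absolute constant $c_0$ and a polynomial-time algorithm with the following property. Given $\delta\ge0$, a $\delta$-nearly convex tuple, $x\ne0$ and $\varepsilon\ge(2\kappa)^{c_0}\delta$, it returns an $\varepsilon$-solution and an $\varepsilon$-approximation of $f^*(x)$. The matrices $B_i$ need not be supplied.*

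*Proof* Rescaling the $A_i$ and $x$ changes $\alpha$ and $f^*$ by known factors and preserves relative errors. So we may assume that each $A_i$ has first diagonal entry $1$, and that $1/4\le x^TA_1^{-1}x\le1$. For the estimates, use coordinates in which $A_1=I$. Then $\kappa^{-1}I\preceq A_i\preceq\kappa I$. Write $X\lesssim Y$ if $X\le(2\kappa)^{c'}Y$ for an absolute constant $c'$.

Let $g(y)=(\prod_iy^TA_iy)^{1/m}$, let $a_i=A_iy/(y^TA_iy)$, and let $\bar a$ be the mean of the $a_i$. Then

$$\nabla g=2g\bar a,\qquad\nabla^2g=g\Big(4\bar a\bar a^T+\frac1m\sum_i\Big(\frac{2A_i}{y^TA_iy}-4a_ia_i^T\Big)\Big).$$

The Hessian is homogeneous of degree zero. Its norm is $\lesssim1$, and it changes by $\lesssim\delta$ when each $A_i$ is replaced by $B_i$. After this replacement $g$ is convex, being the square of the gauge of a convex sublevel set. We can therefore compute a rational $\nu\lesssim\delta$ for which $\tilde g=g+\nu\|y\|^2$ is convex.

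On the hyperplane $x^Ty=1$, the minimizers of $g$ and $\tilde g$ satisfy $1\le\|y\|\lesssim1$. For $\varepsilon_1\in(0,1)$, the ellipsoid method [8, Chap. 4] finds in polynomial time a rational point $y$ of the hyperplane that minimizes $\tilde g$ to within $\varepsilon_1^2$. Put $\Delta=\varepsilon_1+\delta$. Then $g(y)-\min g\lesssim\Delta$, so (8) gives $f^*(x)$ with relative error $\lesssim\Delta$.

The gradient of $\tilde g$ has Lipschitz constant $\lesssim1$, so its component orthogonal to $x$ at $y$ has norm $\lesssim\varepsilon_1$. The corresponding component of $\bar a$ therefore has norm $\lesssim\Delta$. Set $\alpha_i=y^TA_iy/y^TA_1y$. Then $C(\alpha)y=m\|y\|^2\bar a$, and the eigenvalues of $C(\alpha)/m$ lie in $[\kappa^{-2},\kappa^2]$. Thus $y$ is within distance $\lesssim\Delta$ of a multiple of $C(\alpha)^{-1}x$, and $|F_i(\alpha)/\alpha_i-1|\lesssim\Delta$. It remains to take $c_0$ large and $\varepsilon_1$ of order $\varepsilon(2\kappa)^{-c_0}$. □

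For the lower bound we rely on the following theorem, stated after an affine change of variables.

**Lemma 3.3** (Fearnley, Goldberg, Hollender and Savani [5]) *The following problem is CLS-complete. Given a rational quadratic polynomial $P$ on $R^s$ and $\varepsilon_0\in(0,1)$ in binary, find $u\in[-1,1]^s$ such that, for all $j$,*

$$u_j>-1\ \Rightarrow\ \partial_jP(u)\le\varepsilon_0,\qquad u_j<1\ \Rightarrow\ \partial_jP(u)\ge-\varepsilon_0.\tag{9}$$

Call a rational polynomial $\Psi$ on $R^d$ a *monic quartic* if $\Psi(\xi)-\sum_j\xi_j^4$ has degree at most three. Put $R=d(\|\Psi\|+1)$. For $\|\xi\|\ge1$ we have $\xi^T\nabla\Psi(\xi)\ge4\|\xi\|^4/d-3\|\Psi\|\,\|\xi\|^3$. Therefore

$$\xi^T\nabla\Psi(\xi)\le\|\xi\|\quad\Longrightarrow\quad\|\xi\|\le R.\tag{10}$$

We remove the constraints in Lemma 3.3 by the familiar device of repeated squaring. Every approximate critical point, including saddle points, must yield a solution.

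**Lemma 3.4** *Given a monic quartic $\Psi$ and $\zeta\in(0,1)$, it is CLS-hard to find $\xi$ with $\|\nabla\Psi(\xi)\|\le\zeta$, and NP-hard to compute $\min\Psi$ to within $\zeta$.*

*Proof* Take $P$ and $\varepsilon_0$ as in Lemma 3.3. Let $M=\max\{1,\max_j\|\partial_jP\|\}$, $\rho=\varepsilon_0/(2M)$ and $\theta=\rho/M$. Let $K$ be the least integer with $2^K\ge16/(\theta\rho^3)$. The inequality $e^{-t}\le2/t^2$ gives

$$2^K(1-\rho)^{2^K}\le\theta\rho/8.\tag{11}$$

With the convention $\xi_{j,K+1}=0$, define the monic quartic

$$\Psi(\xi)=\theta P(\xi_{1,0},\dots,\xi_{s,0})+\sum_{j=1}^s\sum_{k=0}^K(\xi_{j,k}^2-\xi_{j,k+1})^2 .$$

Put $\gamma=\theta\rho/(16\cdot4^K)$ and $\zeta=\gamma/(3R)^K$. Suppose that $\|\nabla\Psi(\xi)\|\le\zeta$. By (10), $\|\xi\|\le R$. Fix $j$, and write $u_k=\xi_{j,k}$ and $e_k=u_k^2-u_{k+1}$. Then

$$|\theta\,\partial_jP+4u_0e_0|\le\zeta,\qquad|e_{k-1}-2u_ke_k|\le\zeta\quad(1\le k\le K).\tag{12}$$

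We have $e_K=u_K^2\ge0$. If $e_{k-1}<0$, then $u_k>0$. Downward induction with (12) therefore gives $e_k\ge-(3R)^{K-k}\zeta\ge-\gamma$ for all $k$. If $k\ge1$ and $u_k<0$, it follows that $-u_k\le e_{k-1}\le2u_ke_k+\zeta\le\gamma$. In all cases,

$$e_0\ge-\gamma,\qquad|u_k|\le u_{k-1}^2+\gamma\quad(1\le k\le K).\tag{13}$$

We next show that every $|\xi_{j,0}|$ is less than $1+\rho$. Choose $j$ for which it is largest, and suppose that $|u_0|\ge1+\rho$. If $e_0<\rho$, then induction with (12) gives $u_k>1+\rho$ and $e_k<\rho$ for $1\le k\le K$. This contradicts $e_K=u_K^2$. If $e_0\ge\rho$, then $4|u_0|e_0\ge4\rho|u_0|$, whereas $\theta|\partial_jP|\le\rho|u_0|$. This contradicts (12).

Now let $j$ be arbitrary. If $|u_0|\le1-\rho$, then (13) gives, by induction,

$$|u_k|\le1-\rho\qquad\text{and}\qquad |u_k|\le(1-\rho)^{2^k}+(2^k-1)\gamma .$$

By (12) and (11),

$$|e_0|\le2^K(u_K^2+\zeta)\le\theta\rho/8+4^K\gamma=3\theta\rho/16,$$

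and hence $|\partial_jP|\le\rho$. If instead $1-\rho<|u_0|<1+\rho$, then (12) and (13) give

$$\operatorname{sign}(u_0)\,\partial_jP\le7\gamma/\theta\le\rho .$$

Round the coordinates of this second kind to $\pm1$. Each partial derivative of $P$ changes by at most $M\rho$, so the resulting point satisfies (9).

The second assertion is the standard reduction from PARTITION [7]. For $a\in Z^d$, take $\Psi=\sum_j(\xi_j^2-1)^2+(a^T\xi)^2$. Its minimum is $0$ if $a^Tu=0$ for some sign vector $u$. Otherwise, for the sign vector $u$ nearest to $\xi$,

$$1\le|a^Tu|\le|a^T\xi|+\|a\|\,\|\xi-u\|\le\sqrt{(1+\|a\|^2)\Psi(\xi)} .$$

The minimum is then at least $1/(1+\|a\|^2)$. □

The next lemma places an arbitrary monic quartic at the flat point of Theorem 2.4.

**Lemma 3.5** *Fix an odd $r\ge7$. Given a monic quartic $\Psi$ on $R^d$, $d\ge2$, and $\zeta\in(0,1)$, one can compute in polynomial time rational numbers $\delta$ and $\varepsilon=\delta^{1+6/(r-5)}$ and a rational $\delta$-nearly convex tuple with*

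$$n=d+1,\qquad m,\kappa\le n^c,\qquad 0<\delta\le2^{-\kappa},$$

*such that the following holds for $x=(1,0,\dots,0)^T$.*

(i) *Every rational $\varepsilon$-solution yields, in polynomial time, a point $\xi$ with $\|\nabla\Psi(\xi)\|\le\zeta$.*

(ii) *Every rational $\varepsilon$-approximation of $f^*(x)$ yields, in polynomial time, $\min\Psi$ to within $\zeta$.*

*Proof* Assume $\Psi(0)=0$. In this proof, the constants implied by $O(\cdot)$ are at most $R^c$. Put $\lambda=\zeta R^{-c_1}2^{-d^{c_1}}$, where $c_1$ is a sufficiently large integer depending only on $r$. Set

$$h(z)=\lambda^r\Psi(z/\lambda),\qquad\delta=\lambda^{r-5},\qquad\varepsilon=\lambda^{r+1}.$$

Then $\|h\|=O(\lambda^{r-4})$. By Theorem 2.4 we can compute rational symmetric matrices $A_i$ with $\|A_i-A_i(h)\|\le\lambda^{r+1}$. Their eigenvalues lie in $[1/(2\Lambda),2\Lambda]$, which gives the bounds on $\kappa$ and $\delta$. They also satisfy $A_i-A_i(0)=O(\lambda\delta)$. The tuple is therefore $\delta$-nearly convex, with $B_i=(1-\delta/3)A_i(0)$.

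Let $\varphi(z)=\sum_i\log y^TA_iy$, where $y=(1,z)$. For $\|z\|\le2\Lambda$ and $\xi=z/\lambda$, we have

$$\varphi(z)-\varphi(0)=\lambda^r\Psi(\xi)+E_h(z)+O(\lambda^{r+1}),\tag{14}$$

$$\nabla\varphi(z)=\lambda^{r-1}\nabla\Psi(\xi)+\nabla E_h(z)+O(\lambda^{r+1}).\tag{15}$$

(i) Let $\alpha$ be an $\varepsilon$-solution, and let $y=(1,z)$ be the multiple of $C(\alpha)^{-1}x$ with first coordinate $1$. Then $y^TC(\alpha)y\le x^TC(\alpha)x$, and the condition number of $C(\alpha)$ is at most $4\Lambda^2$. Hence $\|z\|\le2\Lambda$. With $t_i=F_i(\alpha)/\alpha_i$, the vector

$$\sum_it_i\,\frac{A_iy}{y^TA_iy}=\frac{C(\alpha)y}{y^TA_1y}$$

is a multiple of $x$. So $\nabla\varphi(z)$ consists of the last $d$ coordinates of $2\sum_i(1-t_i)A_iy/(y^TA_iy)$, and $\nabla\varphi(z)=O(\lambda^{r+1})$.

Multiply (15) by $\xi^T$ and use $\xi^T\nabla E_h(z)\ge0$. This gives $\xi^T\nabla\Psi(\xi)\le O(\lambda^2)\|\xi\|$, so $\|\xi\|\le R$ by (10). Consequently $\nabla E_h(z)=O(\lambda^r)$. Now (15) gives $\nabla\Psi(\xi)=O(\lambda)$, whose norm is at most $\zeta$.

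(ii) The eigenvalue bounds give $\varphi(z)>\varphi(0)$ for $\|z\|>2\Lambda$. On the remaining ball, $0\le E_h(z)\le d^c\|z\|^{r+1}$. The minimizers of $\Psi$ have norm at most $R$ by (10). Thus (14) gives

$$\min\varphi-\varphi(0)=\lambda^r\min\Psi+O(\lambda^{r+1}).$$

Since $\mu=2^{-m}\exp(\min\varphi)$, formula (8) recovers $\min\varphi$ from an $\varepsilon$-approximation of $f^*(x)$ with error $O(\lambda^{r+1})$. This determines $\min\Psi$ with error $O(\lambda)$, which is at most $\zeta$. □

The main result follows.

**Theorem 3.6** *Finding an $\varepsilon$-solution of (1), with $m$ and $n$ part of the input and $\varepsilon$ in binary, is CLS-complete.*

*Moreover, for every fixed $\eta>0$ there is a constant $c$ such that finding an $\varepsilon$-solution is CLS-hard, and finding an $\varepsilon$-approximation of $f^*(x)$ is NP-hard, even if the tuple is $\delta$-nearly convex for a given $\delta>0$ with*

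$$\varepsilon\ge\delta^{1+\eta},\qquad\kappa\le\log_2(1/\delta),\qquad m,\kappa\le n^c .$$

*Proof* Membership in CLS is Lemma 3.1. For hardness, choose an odd $r\ge7$ with $6/(r-5)\le\eta$, and combine Lemmas 3.4 and 3.5. □

*Remark 3.7* The exponent of $\delta$ is sharp. On $\delta$-nearly convex inputs with $\kappa\le\log_2(1/\delta)$, Proposition 3.2 attains the accuracy $\delta\,(2\log_2(1/\delta))^{c_0}$. A polynomial-time algorithm attaining $\delta^{1+\eta}$ on these inputs would solve every CLS problem in the case of (1), and would imply $\mathrm P=\mathrm{NP}$ in the case of $f^*$.

*Remark 3.8* There is no conflict with [16]. For $\delta=0$, Proposition 3.2 confirms that (2) can be evaluated in polynomial time. The binary encoding of $\varepsilon$ is also essential for the hardness of (1), since the number of iterations in Lemma 3.1 is polynomial in $1/\varepsilon$.

## 4 Conclusions

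The special structure of Zhao's system provides a potential function, which places the system in CLS. It gives no further advantage in the worst case, because the system is CLS-complete. The tractability that convexity provides extends to $\delta$-nearly convex data down to accuracy about $\delta$. It does not extend to any higher fixed power of $\delta$, unless CLS (for the system) or NP (for the transform) is solvable in polynomial time.

The lower bounds rest on convex products that are flat to arbitrarily high order and have only polynomially many factors. Our construction uses non-diagonal matrices, and we do not know whether the same threshold holds when all the $A_i$ are diagonal.
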